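# The exact momentum threshold of the spectral heavy-ball iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral curve search method of Donnini and Mansueto multiplies both the gradient and the momentum term by the Barzilai–Borwein steplength. We ask when the resulting iteration converges without any search, as the Barzilai–Borwein method does on strictly convex quadratics. Let $\alpha\in(0,1]$ be the gradient weight, $\beta$ the momentum weight and $\mu$ a lower bound on the Hessian. We prove that the threshold is $\beta=c^*(\alpha)\mu$, where $c^*(\alpha)\in[0.9,1]$ is defined by a scalar recurrence. Below it, convergence is R-linear for every dimension and condition number. Above it, the iteration can diverge with at most two variables. The constant $c^*(\alpha)$ equals one exactly when $\alpha=4\sin^2(\pi/(2j))$ for an integer $j\ge3$. For $\alpha\ge3/4$ and large condition numbers we also find the exact worst-case convergence factor, which is slightly smaller than that of the Barzilai–Borwein method. Finally, we give a convergent rule for $\beta$ that needs no spectral information, and a local result for linearly constrained problems.

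**AMS classification:** 90C20; 90C30; 65K05

## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\le \mathbf 0_m, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is smooth and the components of $g:\mathbb R^n\to\mathbb R^m$ are smooth and convex. We write $\Omega$ for the feasible set and $\Pi_\Omega$ for the Euclidean projection onto it.

A standard solver for (1) is the spectral projected gradient method [3], which combines projected gradient directions with the Barzilai–Borwein (BB) steplength $\eta_k$ [2]. Donnini and Mansueto [8] added Polyak's momentum [13] to this scheme by means of the curve searches of [7]. Their method, called SCS, has an unusual feature: the momentum term is also multiplied by $\eta_k$. When no constraint intervenes, its first trial point is

$$x_{k+1}=x_k-\alpha\eta_k\nabla f(x_k)+\beta\eta_k(x_k-x_{k-1}). \tag{2}$$

We call (2) the *spectral heavy-ball iteration*. In [8], the rescaling serves to balance the two directions that define the search curve. Iteration (2) itself is not analyzed there, and we know of no analysis of it elsewhere.

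The case $\alpha=1$, $\beta=0$ is well understood on strictly convex quadratics. Raydan [14] proved convergence without line search, and Dai and Liao [5] proved that it is R-linear. Li and Sun [12] obtained the factor $1-1/\kappa$, where $\kappa$ is the condition number. Yang and Yuan [16] recently showed that the sharp worst-case factor is $(\kappa-1)/(\kappa+1)$. The related results with momentum that we know of use other mechanisms, such as a line search [11] or knowledge of the optimal value [9].

It is therefore natural to ask *how much momentum can be added in (2) before Raydan's theorem fails*. For Hessians with spectrum in $[\mu,L]$, we prove the following.

1. If $\beta<c^*(\alpha)\mu$, the iteration converges R-linearly, with constants independent of the dimension (Proposition 3.2). If $\beta>c^*(\alpha)\mu$, it can diverge for a suitable $L$ (Proposition 3.3). Here $c^*(\alpha)$ is the largest momentum for which a one-dimensional heavy ball, released from rest, never gets farther from the minimizer than it started.
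2. Below the threshold, for $\alpha\ge3/4$ and large $\kappa$, the worst-case factor is a root of an explicit quadratic equation (Proposition 4.1). It equals
$$\frac{\kappa-1}{\kappa+1}-\frac{8\beta}{\alpha\mu\kappa^2}+O(\kappa^{-3}).$$
3. The unknown $\mu$ can be replaced by the smallest curvature observed so far (Proposition 4.2). The convergence result also holds locally for SCS with unit steps on linearly constrained, nonquadratic problems (Proposition 4.3).

Our convergence proof follows Raydan's induction over the spectrum, but its key step fails for (2). Without momentum, an error component that dominates those of lower curvature forces a steplength that reduces it. With momentum, the steplength depends only on the velocity. A large component that is momentarily at rest does not affect it, and can then be amplified by a factor of order $\kappa$. We construct norms that control these turning points.

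Section 2 recalls SCS and defines the threshold. Section 3 proves convergence below it and divergence above it. Section 4 treats the exact rate and the two extensions, and Section 5 concludes.

## 2. Preliminaries

Throughout, $\alpha\in(0,1]$, $\beta>0$ and $r_{k-1}=x_k-x_{k-1}$.

### 2.1. The Spectral Curve Search Method

Given $\eta_0>0$, SCS [8, Appendix B] takes $\eta_k$, for $k\ge1$, to be the projection onto $[\eta_{\min},\eta_{\max}]$ of

$$\frac{\|r_{k-1}\|^2}{r_{k-1}^\top(\nabla f(x_k)-\nabla f(x_{k-1}))}.$$

It then forms the directions

$$d_k=\Pi_\Omega[x_k-\eta_k\nabla f(x_k)]-x_k,\qquad s_k=\alpha d_k+\beta\eta_kr_{k-1}.$$

The direction $s_k$ is reset to $d_k$ if $k=0$, or if $x_k+s_k$ violates a constraint with $g_i(x_k+\tilde td_k)\ge-\varepsilon_k$. Here $\tilde t\in(0,1)$ and $\varepsilon_k\ge0$ are parameters. A further rule may reduce the momentum when $x_k+s_k\notin\Omega$. The new iterate is $x_k+t_kd_k+t_k^2(s_k-d_k)$, where $t_k$ is found by backtracking from $1$. For $\Omega=\mathbb R^n$, $k\ge1$ and $t_k=1$, this is (2).

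### 2.2. The Iteration on Quadratic Functions

Until Section 4.3, we let $f(x)=\frac12x^\top Ax$, where $A$ is symmetric with eigenvalues $\lambda_i\in[\mu,L]$ and $\mu>0$. We put $\kappa=L/\mu$ and assume that the safeguards $\eta_{\min},\eta_{\max}$ are inactive.

**Definition 2.1.** A *trajectory* is a sequence $\{x_k\}$, with arbitrary $x_0,x_1$, that satisfies (2) for all $k\ge1$ with
$$\eta_k\in[1/L,1/\mu],\qquad \eta_k\,r_{k-1}^\top Ar_{k-1}=\|r_{k-1}\|^2 .$$

Thus any steplength in $[1/L,1/\mu]$ is allowed when $r_{k-1}=0$.

Let superscripts denote coordinates in an orthonormal eigenbasis of $A$. The state $z_k^i=\big(x_k^i,\ \beta r_{k-1}^i/(\alpha\lambda_i)\big)$ obeys $z^i_{k+1}=T_{\lambda_i,\eta_k}z_k^i$. We define this matrix together with two special cases:

$$T_{\lambda,\eta}=\begin{pmatrix}1-\alpha\lambda\eta&\alpha\lambda\eta\\-\beta\eta&\beta\eta\end{pmatrix},\qquad H_c=\begin{pmatrix}1-\alpha&\alpha\\-c&c\end{pmatrix},\qquad S=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

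The matrix $H_c$ is a scalar heavy-ball step with momentum $c$, and $S$ stops the ball. We have $\det T_{\lambda,\eta}=\beta\eta$ and

$$T_{\lambda,\eta}=(1-\lambda\eta)S+\lambda\eta H_{\beta/\lambda},\qquad H_{tc}=tH_c+(1-t)SH_c. \tag{3}$$

Multiples of $(1,0)$ are states of rest. All the matrices above map $(1,1)$ to $(1,0)$, so multiples of $(1,1)$ are the states that precede rest.

Let $P_j=P_j(c)$ be the position of the ball released from rest:

$$P_{-1}=P_0=1,\qquad P_{j+1}=(1-\alpha)P_j+c(P_j-P_{j-1}).$$

For $j\ge0$, $P_j$ is the upper left entry of $H_c^j$. Note that $P_1=1-\alpha$ and $P_2=(1-\alpha)^2-\alpha c$ lie in $[-1,1]$ when $c\in[0,1]$. Peaks of such sequences are studied in [6].

**Definition 2.2.** The *momentum threshold* is
$$c^*(\alpha)=\max\{c\in[0,1] : |P_j(c)|\le1\text{ for all }j\}.$$

We will need two lemmas, which are proved in Appendix A.

**Lemma 2.3.** *The threshold has the following properties.*

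*(a) $c^*(\alpha)\ge0.9$ for all $\alpha\in(0,1]$.*

*(b) $c^*(\alpha)=1$ if and only if $\alpha=4\sin^2(\pi/(2j))$ for an integer $j\ge3$. In particular, $c^*(1)=1$.*

*(c) For $2-\sqrt2\le\alpha\le1$,*
$$c^*(\alpha)=\sqrt{\frac{1+(1-\alpha)^2}{\alpha}}-(1-\alpha).$$

**Lemma 2.4.** *For every nonzero trajectory $\{\hat x_k\}$ there are a positive number $R\ge\limsup_k\|\hat x_k\|^{1/k}$, a nonzero trajectory $\{x_k\}$ for the same $A$, and an infinite index set along which $\|z_k^i\|^{1/k}\to R$ for every $i$ with $z_1^i\ne0$.*

## 3. The Momentum Threshold

### 3.1. A Family of Contracting Norms

In the next lemma, property (b) covers steps that are short for the eigenvalue $\lambda$. Property (c) covers a step of any admissible length taken from rest, by pairing it with the step that led to rest. The first norm in the proof uses the classical construction of Rota and Strang [15].

**Lemma 3.1.** *Let $c=\beta/\mu<c^*(\alpha)$. There are $\rho\in(0,1)$ and $C\ge1$, depending only on $\alpha$ and $c$, and norms $V_\lambda$ on $\mathbb R^2$ for $\lambda\ge\mu$, such that for all $z=(u,q)$:*

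*(a) $V_\lambda(1,0)=1$, $\ |u|\le V_\lambda(z)$, and $\|z\|/C\le V_\lambda(z)\le C(\lambda/\mu)\|z\|$;*

*(b) $V_\lambda(T_{\lambda,\eta}z)\le\big(1-(1-\rho)\lambda\eta\big)V_\lambda(z)$ for $0\le\eta\le1/\lambda$;*

*(c) $V_\lambda(T_{\lambda,\eta}(1,0))\le\rho\,V_\lambda(1,1)$ for $0\le\eta\le1/\mu$.*

*Proof.* Put $t=c/c^*<1$ and expand $H_c^j=(tH_{c^*}+(1-t)SH_{c^*})^j$. This expresses $P_j(c)$ as a convex combination of products of the numbers $P_i(c^*)\in[-1,1]$. The product $(1-\alpha)^j$ has positive weight, so $|P_j(c)|<1$ for $j\ge1$. Moreover, $H_c$ has spectral radius less than one, since its determinant is $c<1$ and its trace lies in $(0,1+c)$. Hence

$$\rho_0=\max\Big\{\sqrt c,\ \sup_{j\ge1}|P_j(c)|^{1/j}\Big\}<1 .$$

Set $\rho=1-\alpha(1-\rho_0)\ge\rho_0$, $b=\beta/\lambda\le c$ and $h=\lambda\eta$.

Property (a) makes $S$ nonexpansive. By (3), it is then enough to prove (b) for $h=1$, that is, for $H_b$. Since $H_b(1,1)=(1,0)$, property (b) implies (c) for $h\le1$. We may therefore check (c) only for $1\le h\le\lambda/\mu=c/b$, using $T_{\lambda,\eta}(1,0)=(1-\alpha h,-\beta\eta)$ and $\beta\eta\le c$. We distinguish two cases.

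(i) Let $\lambda\le(1+\rho_0)\mu$. Define

$$V_\lambda(z)=\sup_{j\ge0}\rho_0^{-j}\,\big|(H_c^jz)_1\big|,$$

where the subscript denotes the first coordinate. Then $V_\lambda(1,0)=1$ and $V_\lambda(1,1)=1/\rho_0$. The terms $j=0,1$ show that $V_\lambda$ is a norm, and (a) holds. Both $H_c$ and $SH_c$ contract it by the factor $\rho_0$. By (3), so does $H_b$.

The point $(1-\alpha h,-\beta\eta)$ lies in the rectangle $[-\rho_0,1-\alpha]\times[-c,0]$. The two vertices on the axis belong to the unit ball of $V_\lambda$. So does $(1-\alpha,-c)=H_c(1,0)$, and so does $(-\rho_0,-c)$, which lies between $-\rho_0(1,0)$ and $-\rho_0(1,1)$. The norm of the point is thus at most $1=\rho_0V_\lambda(1,1)$, which gives (c).

(ii) Let $\lambda>(1+\rho_0)\mu$. Then $b<\rho_0^2/(1+\rho_0)$, so $w=b/(\rho_0-b)$ satisfies $b\le w<\rho_0$. The norm

$$V_\lambda(z)=\max\{|u|,\ |q|/w\}$$

satisfies (a). For $(u',q')=H_bz$ we have

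$$|u'|\le(1-\alpha+\alpha w)V_\lambda(z)\le\rho V_\lambda(z),\qquad |q'|/w\le b(1+1/w)V_\lambda(z)=\rho_0V_\lambda(z).$$

This proves (b). Since $V_\lambda(1,1)=1/w$, property (c) follows from $\beta\eta\le c\le\rho_0$ and

$$w|1-\alpha h|\le\max\Big\{w,\ \frac{c-b}{\rho_0-b}\Big\}\le\max\Big\{w,\frac c{\rho_0}\Big\}\le\rho_0. \qquad\square$$

### 3.2. Convergence Analysis

We allow small errors in the iteration, since Section 4 needs them. To obtain constants independent of $n$, we group the eigenvalues into short intervals, as is done for the BB method in Hilbert spaces [1].

**Proposition 3.2.** *Let $\beta<c^*(\alpha)\mu$ and $\theta=1-(1-\rho)/(4\kappa)$, with $\rho$ as in Lemma 3.1. There are $C,\epsilon>0$, depending only on $\alpha,\beta,\mu,L$, such that every trajectory satisfies*

$$\|x_k\|\le C\theta^k(\|x_0\|+\|x_1\|). \tag{4}$$

*More generally, (4) holds for $k\le N$ whenever, for $1\le k<N$,*

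$$\begin{gathered}x_{k+1}=x_k+\eta_k(\beta r_{k-1}-\alpha Ax_k)+e_k,\qquad\|e_k\|\le\epsilon(\|x_k\|+\|x_{k-1}\|),\\ \eta_k\in[1/L,1/\mu],\qquad\eta_k\,r_{k-1}^\top Ar_{k-1}\le(1+\epsilon)\|r_{k-1}\|^2.\end{gathered} \tag{5}$$

*Proof.* The letter $C$ denotes constants depending only on $\alpha,\beta,\mu,L$. Let $\theta_0=1-(1-\rho)/(2\kappa)$, so that $\rho\le\theta_0^2$, and fix $\theta_1\in(\theta_0,\theta)$. For $\tau\in(0,1)$ to be chosen and $\epsilon\le\tau/2$, define

$$I_l=\{i:\mu(1+\tau)^l\le\lambda_i<\mu(1+\tau)^{l+1}\},\qquad v_k^l=\Big(\sum_{i\in I_l}V_{\lambda_i}(z_k^i)^2\Big)^{1/2}.$$

By (5), $\|z_{k+1}^i-T_{\lambda_i,\eta_k}z_k^i\|\le C|e_k^i|$. Fix $l$ and $2\le k<N$. There are two cases.

(i) Suppose that $\eta_k\mu(1+\tau)^l\le1+\tau$. For $i\in I_l$, the matrix $T_{\lambda_i,\eta_k}$ is within $C\tau$ of the one with steplength $\min\{\eta_k,1/\lambda_i\}$. Lemma 3.1(b) gives

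$$v_{k+1}^l\le(\theta_0+C\tau)v_k^l+C\|e_k\|. \tag{6}$$

We now fix $\tau$ so that $\theta_0+C\tau\le\theta_1$. The number of groups is then bounded by a constant.

(ii) Suppose that $\eta_k\mu(1+\tau)^l>1+\tau$. By (5),

$$\sum_i(\eta_k\lambda_i-1-\epsilon)(r_{k-1}^i)^2\le0 .$$

The coefficients are at least $\tau/2$ in the groups $I_j$ with $j\ge l$, and at least $-2$ in the others. Hence

$$\Big(\sum_{i\in I_l}(r_{k-1}^i)^2\Big)^{1/2}\le C\sum_{j<l}v_k^j .$$

The state $z_k^i$ is within $C|r^i_{k-1}|$ of $x_k^i(1,0)$. The first coordinate of $z^i_{k-1}$ is $x_k^i-r_{k-1}^i$, and its second coordinate exceeds the first by $(r_{k-1}^i-e_{k-1}^i)/(\alpha\lambda_i\eta_{k-1})$. So $z_{k-1}^i$ is within $C(|r_{k-1}^i|+|e_{k-1}^i|)$ of $x_k^i(1,1)$. Lemma 3.1(c) and the triangle inequality yield

$$v_{k+1}^l\le\rho\,v_{k-1}^l+C\sum_{j<l}v_k^j+C(\|e_k\|+\|e_{k-1}\|).$$

Since $\|e_k\|\le C\epsilon\sum_jv_k^j$, in both cases

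$$v_{k+1}^l\le\max\{\theta_1v_k^l,\ \theta_1^2v_{k-1}^l\}+C\sum_{j<l}v_k^j+C\epsilon\sum_j(v_k^j+v_{k-1}^j).$$

Put $D=\|x_0\|+\|x_1\|$, $M_l=\max_{1\le k\le N}\theta^{-k}v_k^l$ and $M=\sum_lM_l$. As $v_1^l,v_2^l\le CD$, we get

$$(1-\theta_1/\theta)M_l\le C\Big(D+\epsilon M+\sum_{j<l}M_j\Big).$$

Induction on $l$ gives $M\le C'(D+\epsilon M)$, with $C'$ independent of $n$, $N$ and $\epsilon$. If also $\epsilon\le1/(2C')$, then $M\le2C'D$, which implies (4). $\square$

**Remark 1.** Condition (5) compares $\eta_k$ with the BB quotient only from above. The result therefore covers the short BB steplength too, as well as any rule that switches between the two.

### 3.3. Divergence Above the Threshold

In one dimension, with $A=\mu$, the iteration converges for every $\beta<\mu$. Divergence for $c^*\mu<\beta<\mu$ must therefore come from the interaction of several components. In our construction, a component of low curvature swings past its initial distance from the minimizer. A component of high curvature then forces four very short steps, which stop the first component at its peak, and the cycle repeats.

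**Proposition 3.3.** *Let $\beta>c^*(\alpha)\mu$ and $\eta_0>0$. There are $n\le2$, a matrix $A\succeq\mu I$ and an unbounded trajectory with $x_1=x_0-\eta_0\nabla f(x_0)$.*

*Proof.* If $\beta>\mu$, take $n=1$ and $A=\beta/c$, with $c>1$ close to one. Each step applies $H_c$, whose eigenvalues are complex of modulus $\sqrt c>1$. Any $x_0\ne0$ then works.

Now let $\beta\le\mu$. Then $c^*<1$, so $\alpha<1$. We take $A=(\beta/c)\operatorname{diag}(1,1/\epsilon)$, with $c\in(c^*,\beta/\mu)$ and $\epsilon$ small.

Let $p\ge3$ be the first index with $|P_p|>1$, and put $\Delta_i=P_i-P_{i-1}$. Clearly $\Delta_p\ne0$. Also $\Delta_i\ne0$ for $1\le i<p$, since otherwise $P_p=P_iP_{p-i}$. Define

$$\hat\eta=\frac{\beta\eta_0}c,\qquad\nu_0=\frac{-\hat\eta}{1-\hat\eta},\qquad\nu_1=\frac{\Delta_p}{P_p},\qquad G=\sqrt{\frac\alpha{1-\alpha}}.$$

We choose $c$ so that $\hat\eta\ne1$ and

$$c|\nu_0|\ne\alpha^2,\qquad c|\nu_1|\ne\alpha^2. \tag{7}$$

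This excludes at most countably many values of $c$. For the last condition, note that each polynomial $c^2\Delta_j^2-\alpha^4P_j^2$ is nonzero at $c=0$.

Rescale the steplengths by $\beta/c$, write $x_k=(u_k,y_k)$, and let a dot denote a backward difference. For $k\ge1$ the iteration becomes

$$\dot u_{k+1}=\epsilon h_k(c\dot u_k-\alpha u_k),\qquad\dot y_{k+1}=h_k(c\epsilon\dot y_k-\alpha y_k),\qquad h_k=\frac{\dot u_k^2+\dot y_k^2}{\epsilon\dot u_k^2+\dot y_k^2}. \tag{8}$$

We start from $x_0=(1,s)$ and regard the iterates as functions of $s$. A continuous function *sweeps* a compact interval on $J$ if that interval is its image. If the image merely contains the interval, the function sweeps it on a compact subinterval of $J$. We call passing to such a subinterval *shrinking* $J$.

A compact interval $J$ is *$\nu$-admissible at time $k$* if, on $J$, the iterates up to $x_k$ are continuous, consecutive ones are distinct, $u_k\ne0$, and

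$$|\dot u_k/u_k-\nu|\le\sqrt\epsilon,\qquad|y_{k-1}/u_k|\le\sqrt\epsilon,\qquad y_k/u_k\text{ sweeps }\big[\tfrac12G|\nu|,\,2G|\nu|\big].$$

Since $x_1=(1-\hat\eta,(1-\hat\eta/\epsilon)s)$, a $\nu_0$-admissible interval exists at time $1$ when $\epsilon$ is small.

We claim the following for all small $\epsilon$. *If $J$ is $\nu$-admissible at time $k$, with $\nu\in\{\nu_0,\nu_1\}$, then it contains an interval that is $\nu_1$-admissible at time $k+4+p$, on which $|u_{k+4+p}|\ge\frac12(1+|P_p|)|u_k|$.* The claim produces nested compact intervals, and any common point gives an unbounded trajectory.

To prove it, we use the homogeneity of (8) to divide all iterates by $u_k$, and we relabel time $k$ as $0$. The estimates below hold as $\epsilon\to0$, uniformly in $k$, $J$ and $s$.

*First short step.* We have $h_0=1+\nu^2/y_0^2+o(1)$. Hence $\dot u_1=O(\epsilon)$ and

$$y_1=(1-\alpha)y_0-\alpha\nu^2/y_0+o(1).$$

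The main term increases with $y_0$ and vanishes at $G|\nu|$, so the image of $y_1$ contains a fixed neighborhood of zero. Put $\omega=c|\nu|/\alpha$ and shrink $J$ so that $y_1=-\epsilon G(\omega+\xi)$, with $\xi$ sweeping $[1/2,2]$. Then $y_0=G|\nu|+o(1)$ and $\dot y_1=-G|\nu|+o(1)$.

*Second short step.* Now $h_1=1+o(1)$, so

$$\dot u_2/\epsilon=-\alpha+o(1),\qquad\dot y_2/\epsilon=\alpha G\xi+o(1),\qquad y_2/\epsilon=-G(\omega+(1-\alpha)\xi)+o(1).$$

*Third short step.* We get $1-\alpha h_2=(1-\alpha)(1-\xi^{-2})+o(1)$, and hence

$$y_3/\epsilon=-G(1-\alpha)(1-\xi^{-2})(\omega+(1-\alpha)\xi)+o(1).$$

The main term vanishes only at $\xi=1$, where it changes sign. Shrink $J$ so that $y_3$ sweeps $[-B\epsilon^2,B\epsilon^2]$, where the constant $B$ is fixed in the next step. Then $\xi=1+o(1)$ and

$$\dot u_3/\epsilon=-1+o(1),\qquad\dot y_3/\epsilon=G(\omega+1-\alpha)+o(1).$$

*Fourth short step.* We have $y_4=(1-\alpha h_3)y_3+c\epsilon h_3\dot y_3$, where

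$$1-\alpha h_3\to(1-\alpha)\big(1-(\omega+1-\alpha)^{-2}\big).$$

This limit is nonzero, because $\omega\neq\alpha$ by (7). The term $c\epsilon h_3\dot y_3$, divided by $\epsilon^2$, has a limit independent of $B$. Put

$$D=5G|\Delta_p|/\alpha,\qquad\ell_0=2D\epsilon^2/\alpha,\qquad\ell_i=D\epsilon\quad(1\le i<p).$$

For $B$ large enough, we can shrink $J$ so that $y_4$ sweeps $[-\ell_0,\ell_0]$. Moreover, $u_4=1+O(\epsilon)$ and $\dot u_4/\epsilon$ has a nonzero limit.

*The $p$ long steps.* We show by induction that, for $0\le i<p$, we can make $y_{4+i}$ sweep $[-\ell_i,\ell_i]$ while

$$u_{4+i}=P_i+O(\epsilon),\qquad\dot u_{4+i}=\Delta_i+O(\epsilon),\qquad y_{3+i}=O(\ell_i),\qquad\dot y_{4+i}/\dot u_{4+i}=O(\epsilon).$$

The case $i=0$ has just been proved. The last estimate gives $\epsilon h_{4+i}=1+O(\epsilon)$. By (8), the first two estimates then hold at $i+1$, and

$$y_{5+i}=-\alpha y_{4+i}/\epsilon+O(\ell_i).$$

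The image of $y_{5+i}$ thus contains $[-\alpha\ell_i/(2\epsilon),\alpha\ell_i/(2\epsilon)]$. If $i+1<p$, we shrink $J$ so that $y_{5+i}$ sweeps $[-\ell_{i+1},\ell_{i+1}]$. The last two estimates follow, since $\Delta_{i+1}\ne0$.

After the final step we have $u_{4+p}=P_p+O(\epsilon)$, $\dot u_{4+p}/u_{4+p}=\nu_1+O(\epsilon)$ and $y_{3+p}=O(\epsilon)$. The image of $y_{4+p}$ contains $[-\frac52G|\Delta_p|,\frac52G|\Delta_p|]$. At each step one coordinate of the displacement was nonzero, so all iterates are continuous in $s$. Shrinking once more gives a $\nu_1$-admissible interval and proves the claim. $\square$

**Remark 2.** The experiments in [8] use $\alpha=0.999$ and start from $\beta=0.9$. Lemma 2.3 gives $c^*(0.999)\approx0.9995$, so the critical curvature for these values is $\mu\approx0.90045$. Multiplying $f$ by a positive constant has the same effect on (2) as dividing $\beta$ by it. Stability of the unit steps therefore depends on the units in which $f$ is measured. Section 4.2 removes this dependence.

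## 4. Further Developments

### 4.1. The Exact Worst-Case Rate

For $\mu\le a\le b\le L$, let $\zeta(a,b)$ be the largest root in $(0,1)$, when there is one, of

$$\frac{\alpha a}{1-\zeta}+\frac\beta\zeta=\frac{\alpha b}{1+\zeta}-\frac\beta\zeta. \tag{9}$$

Let $1/\eta^*$ be the common value of the two sides. The characteristic polynomials show that $\zeta$ is an eigenvalue of $T_{a,\eta^*}$ and $-\zeta$ is an eigenvalue of $T_{b,\eta^*}$. With $K=b/a$ and $\nu=\beta/(\alpha a)$, equation (9) reads

$$\zeta=\frac{K-1}{K+1}-\frac{2\nu}{K+1}\cdot\frac{1-\zeta^2}\zeta .$$

For bounded $\nu$ and large $K$, a sign check places the largest root in $\big(1-\frac3K,\frac{K-1}{K+1}\big)$. Substitution then gives

$$\zeta(a,b)=\frac{K-1}{K+1}-\frac{8\nu}{K^2}+O(K^{-3}),\qquad\alpha b\eta^*=2+O(K^{-1}). \tag{10}$$

Replacing $(a,b)$ by $(\mu,L)$ cannot increase the left side of (9) or decrease the right side. The left side tends to infinity as $\zeta\to1$, so $\zeta(a,b)\le\zeta(\mu,L)$.

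**Proposition 4.1.** *Fix $\alpha\in[3/4,1]$ and $c=\beta/\mu\in(0,c^*(\alpha))$. There is $\kappa_0=\kappa_0(\alpha,c)$ such that, for $\kappa\ge\kappa_0$, every trajectory in every dimension satisfies*

$$\limsup_{k\to\infty}\|x_k\|^{1/k}\le\zeta(\mu,L)<\frac{\kappa-1}{\kappa+1}.$$

*If $\mu$ and $L$ are eigenvalues of $A$, some trajectory attains $\zeta(\mu,L)$.*

As in the analysis of the BB method [16, 17], the two extreme eigenvalues present in a trajectory determine the bound.

*Proof.* For attainment, take $(a,b)=(\mu,L)$. Let the components along these two eigenvalues be multiples of $\zeta^k$ and $(-\zeta)^k$, and let the others vanish. The BB quotient is constant, and a suitable ratio of the amplitudes makes it equal to $\eta^*\in(1/L,1/\mu)$.

For the upper bound, consider a trajectory and a number $R$ supplied by Lemma 2.4. We may assume that $R\ge\zeta(\mu,L)\ge1-3/\kappa$. Let $a$ and $b$ be the smallest and largest eigenvalues with a nonzero component, and denote two such components by $z^a_k$ and $z^b_k$. It suffices to prove that $R\le\zeta(a,b)$.

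Call step $k$ *regular* if $r_{k-1}\ne0$ and $r_k\ne0$. A regular step has $\eta_k\in[1/b,1/a]$. Two consecutive displacements cannot vanish on a nonzero trajectory. So the other steps, except possibly the first, form disjoint *turning pairs* $(k-1,k)$ with $r_{k-1}=0$, to which Lemma 3.1(c) applies.

A regular step multiplies $V_a(z_k^a)$ by at most $1-(1-\rho)/K$, and a turning pair multiplies it by at most $\rho$. Hence $R\le1-(1-\rho)/(2K)$, which gives

$$K\ge(1-\rho)\kappa/6,\qquad a/\mu\le6/(1-\rho).$$

Thus $K$ is large, and $V_a$ is uniformly equivalent to the Euclidean norm. From now on, constants depend only on $\alpha$ and $c$, and limits are taken as $K\to\infty$. Put $\zeta=\zeta(a,b)$, $h=\alpha b\eta$ and $t=h-\alpha b\eta^*$. Regular steps have $h\in[\alpha,\alpha K]$.

We use the following estimate for a $2\times2$ matrix $M$:

$$|M_{11}|\ge\tfrac13,\quad|M_{22}|\le\tfrac16,\quad|M_{12}|,|M_{21}|\le s\quad\Longrightarrow\quad\|M\|_2\le|M_{11}|+6s^2. \tag{11}$$

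It follows by comparison with the symmetric matrix with diagonal $|M_{11}|,|M_{22}|$ and off-diagonal entries $s$.

*A norm for the upper component.* In the coordinates $(u,\sqrt Kq)$, we have $T_{b,\eta}=S+h(-S+O(K^{-1/2}))$, where the bracket does not depend on $h$. A further change of coordinates $I+O(K^{-1/2})$ diagonalizes $T_{b,\eta^*}$, and brings $T_{b,\eta}$ to the form

$$\operatorname{diag}(-\zeta,o(1))+t\big(-S+O(K^{-1/2})\big).$$

Let $U$ be the Euclidean norm in these coordinates. By (11), there is $p_b=1+o(1)$ such that

$$\|T_{b,\eta}\|_U\le\zeta+p_bt+Ct^2/K\quad(|t|\le\tfrac12),\qquad\|T_{b,\eta}\|_U\le|1-h|+o(1)(1+h)\quad(h\ge0). \tag{12}$$

*A norm for the lower component.* We have $T_{a,\eta}=S+\frac hK\left(\begin{smallmatrix}-1&1\\-\nu&\nu\end{smallmatrix}\right)$. So $T_{a,\eta^*}$ is diagonal in coordinates $(\xi_1,\xi_2)=(I+O(1/K))z$. Let $\sigma=\rho^{1/4}$ and $E(z)=(\xi_1^2+\gamma^2\xi_2^2)^{1/2}$. By Lemma 3.1(a), we can fix $\gamma>0$ so that $E\le V_a/\sigma$ for large $K$. The norm

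$$W=\max\{E,\ \sigma V_a\}$$

lies between $\sigma V_a$ and $V_a/\sigma$. By Lemma 3.1, both $T_{a,1/a}$ and every turning pair contract $W$ by the factor $\sigma^2$.

For a small constant $\delta>0$ and some $p_a=1+O(1/K)$, we claim that

$$\|T_{a,\eta}\|_W\le\zeta-p_at/K+Ct^2/K^2=1-h/K+O(h^2/K^2)\qquad(\alpha\le h\le\delta K). \tag{13}$$

Indeed, (11) gives this bound for $\|T_{a,\eta}\|_E$. For the other part of $W$, we have

$$\sigma V_a(T_{a,\eta}z)\le\sigma\big(|u|+C\delta E(z)\big)\le\sqrt\sigma\,E(z),$$

and $\sqrt\sigma$ is below the bound in (13) when $\delta$ is small.

The function $h\mapsto\|T_{a,\eta}\|_W$ is convex. For small $\delta$, it is therefore at most $\max\{1-\delta/2,\sigma^2\}$ on $[\delta K,\alpha K]$. Together with (13), this gives a constant $\delta'>0$ such that

$$\|T_{a,\eta}\|_W^K\le e^{-\delta'h}\qquad(\alpha\le h\le\alpha K). \tag{14}$$

*Combining the two components.* Let $w=p_a/p_b\to1$ and define

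$$\Psi_k=W(z_k^a)^K\,U(z_k^b)^w,\qquad F(h)=\|T_{a,\eta}\|_W^K\,\|T_{b,\eta}\|_U^w.$$

We show that $F(h)\le\zeta^{K+w}$ on $[\alpha,\alpha K]$. Note that $\zeta^{K+w}\to e^{-2}$.

For $|t|\le1/2$, we use (12), (13) and the inequality $\log(1+s)\le s-s^2/4$, valid on $(-1,1]$. The terms linear in $t$ cancel by the choice of $w$, so

$$\log F(h)-(K+w)\log\zeta\le O(t^2/K)-wt^2/8\le0 .$$

For $|t|>1/2$, estimates (12)–(14) give $F(h)\le e^{-h}|1-h|+o(1)$ uniformly, with (14) controlling large $h$. On $[3/4,\infty)$, the function $e^{-h}|1-h|$ attains its maximum $e^{-2}$ only at $h=2$, because $e^{-3/4}/4<e^{-2}$. Since $|h-2|\ge1/4$ here, $F(h)\le\zeta^{K+w}$ for large $K$.

A regular step thus multiplies $\Psi_k$ by at most $\zeta^{K+w}$. In a turning pair we have $h\le\kappa=O(K)$, so the pair multiplies $\Psi_k$ by at most $\sigma^{2K}O(K^{2w})$. This is less than $\zeta^{2(K+w)}$ for large $K$. Hence $\limsup_k\Psi_k^{1/k}\le\zeta^{K+w}$. By Lemma 2.4, a subsequence of $\Psi_k^{1/k}$ tends to $R^{K+w}$, and so $R\le\zeta$. $\square$

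The spectral momentum therefore strictly improves the sharp BB factor of [16]. By (10), the gain is of order $\kappa^{-2}$, so the worst-case number of iterations per digit of accuracy remains of order $\kappa$.

### 4.2. A Scale-Invariant Momentum Rule

Each $1/\eta_j$ is a Rayleigh quotient of $A$, and hence an upper estimate of its smallest eigenvalue. These estimates need not converge to that eigenvalue. They can nevertheless be used in place of $\mu$, thanks to the uniform bound in Lemma 2.3(a).

**Proposition 4.2.** *Let $c\in(0,0.9)$ and $x_0\ne x_1$. In (2), replace $\beta$ by*
$$\beta_k=c\min_{1\le j\le k}\eta_j^{-1},$$
*and set $\eta_k=\eta_{k-1}$ if $r_{k-1}=0$. Then the iterates converge R-linearly on every strictly convex quadratic.*

*Proof.* Let $\bar\mu=\inf_j\eta_j^{-1}\in[\mu,L]$ and $\beta=c\bar\mu$. Then $\beta_k\to\beta$ and $\eta_k\in[1/L,1/\bar\mu]$. For any $\epsilon>0$, condition (5) therefore holds for large $k$, with $\bar\mu$ in place of $\mu$ and $e_k=(\beta_k-\beta)\eta_kr_{k-1}$.

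Lemma 3.1 supplies norms for the eigenvalues $\lambda\ge\bar\mu$. For an eigenvalue $\lambda<\bar\mu$, write

$$T_{\lambda,\eta}=(1-\bar\mu\eta)S+\bar\mu\eta\,T_{\lambda,1/\bar\mu}.$$

The last matrix is $H_c$ with $\alpha$ replaced by $\alpha'=\alpha\lambda/\bar\mu\in(0,1)$. Since $c<0.9\le c^*(\alpha')$, Lemma 3.1 applied to $\alpha'$ gives a norm that all $T_{\lambda,\eta_k}$ contract by a common factor less than one.

Collect these finitely many eigenvalues in an additional lowest group, and increase $\theta_0<\theta_1<\theta<1$ if necessary. The new group satisfies (6) at every step. The rest of the proof of Proposition 3.2 then applies unchanged to a tail of the sequence. $\square$

### 4.3. Linearly Constrained Problems

We return to problem (1). The identification argument below is the classical one for nondegenerate solutions [4].

**Assumption 1.** The function $g$ is affine, and $f$ is twice continuously differentiable near $x^\star\in\Omega$. Let $I^\star$ be the set of constraints active at $x^\star$, and let $Z=\{v:\nabla g_i^\top v=0,\ i\in I^\star\}\neq\{0\}$. Then:

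(a) $-\nabla f(x^\star)=\sum_{i\in I^\star}\pi_i\nabla g_i$, with all $\pi_i>0$;

(b) the reduced Hessian $A=\Pi_Z\nabla^2f(x^\star)|_Z$ has spectrum in $[\mu,L]$, where $\mu>0$, $\eta_{\min}<1/L$ and $\eta_{\max}>1/\mu$.

As before, $\eta_k$ is chosen in $[1/L,1/\mu]$ when the BB quotient is undefined.

**Proposition 4.3.** *Let Assumption 1 hold and let $\beta<c^*(\alpha)\mu$. If $x_0\in\Omega$ is close enough to $x^\star$, then SCS with $t_k=1$ for all $k$ generates feasible iterates that converge R-linearly to $x^\star$.*

*Proof.* Translate so that $x^\star=0$. For $x$ near $0$ and $\eta\in\{\eta_0\}\cup[\eta_{\min},\eta_{\max}]$, we have

$$\Pi_\Omega[x-\eta\nabla f(x)]=\Pi_Z(x-\eta\nabla f(x)). \tag{15}$$

Indeed, the right side is near $0$ and has active set $I^\star$. The residual lies in $Z^\perp$ and is close to $-\eta\nabla f(0)$. By (a), it therefore lies in the cone generated by the active gradients, which proves (15).

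Hence $x_1$ and $x_1+d_1$ belong to $Z$. For $i\in I^\star$, this gives $g_i(x_1+\tilde td_1)=0$ and $g_i(x_1+s_1)=-\beta\eta_1g_i(x_0)$. If $x_0\notin Z$, the last quantity is positive for some $i$, so $s_1$ is reset and $x_2\in Z$. In either case we obtain two consecutive iterates in $Z$, as close to $0$ as we wish.

Suppose that $x_{k-1},x_k\in Z$ lie in a small ball around $0$. By (15), $x_k+s_k$ belongs to $Z$ and is feasible. Thus $s_k$ is not modified, and

$$x_{k+1}=x_k+\eta_k\big(\beta r_{k-1}-\alpha\Pi_Z\nabla f(x_k)\big).$$

As the radius of the ball tends to zero, $\Pi_Z\nabla f(x_k)=Ax_k+o(\|x_k\|)$, and the denominator of the BB quotient is $r_{k-1}^\top Ar_{k-1}+o(\|r_{k-1}\|^2)$.

Choose $\mu'<\mu$ and $L'>L$ with $\beta<c^*\mu'$ and $[1/L',1/\mu']\subseteq[\eta_{\min},\eta_{\max}]$. In a small enough ball, (5) holds for $\mu'$ and $L'$. Proposition 3.2 and induction on $N$ show that the iterates stay in this ball and converge R-linearly. $\square$

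## 5. Conclusions

Raydan's theorem extends to the spectral heavy-ball iteration up to the threshold $\beta=c^*(\alpha)\mu$, and fails beyond it. The threshold is set by the overshoot of a scalar heavy ball. Except for a discrete set of values of $\alpha$, it is strictly smaller than the one-dimensional stability limit $\mu$. For $\alpha\ge3/4$ and large $\kappa$, we also determined the exact worst-case factor.

These results concern unit steps, and we do not claim that the Armijo test of SCS always accepts them. We have not treated the equality case $\beta=c^*\mu$, nor the exact rate outside the range of Proposition 4.1. The divergent trajectories for $c^*\mu<\beta<\mu$ start from specially chosen points, and it remains open whether almost every starting point leads to convergence in that range.

## Appendix A. Supplementary Proofs

### Proof of Lemma 2.3

(a) For $c=1-\alpha/2$, the form $Q(u,q)=cu^2+\alpha q^2$ satisfies

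$$Q(z)-Q(H_cz)=\alpha\big(cu+(1-c)q\big)^2\ge0 .$$

Hence $|P_j|\le1$ for all $j$, and $c^*\ge1-\alpha/2$. This settles the case $\alpha\le0.2$.

Let $\alpha\in[0.2,1]$ and $c=0.9$. The recurrence gives

$$P_j^2-(1-\alpha+c)P_jP_{j-1}+cP_{j-1}^2=\alpha c^j .$$

Minimizing the left side over $P_{j-1}$, we obtain, for $j\ge3$,

$$P_j^2\le\frac{4\cdot0.9^{j+1}}{3.8-\alpha-0.01/\alpha}\le\frac{4\cdot0.9^4}{2.75}<1 .$$

Since $|P_1|,|P_2|\le1$, it follows that $c^*\ge0.9$.

(b) Write $\alpha=4\sin^2(\varphi/2)$, with $\varphi\in(0,\pi/3]$. Then

$$P_j(1)=\frac{\cos((j+\frac12)\varphi)}{\cos(\varphi/2)}.$$

If $\pi/\varphi$ is an integer, each $(j+\frac12)\varphi$ is at distance at least $\varphi/2$ from $\pi\mathbb Z$, so $|P_j(1)|\le1$. Otherwise, $j=\lfloor\pi/\varphi\rfloor$ gives $|(j+\frac12)\varphi-\pi|<\varphi/2$, so $|P_j(1)|>1$.

(c) Put $p=1-\alpha\in[0,\sqrt2-1]$, and let $\bar c$ be the claimed value. We have $P_3(c)=p^2-\alpha(c+p)^2$. This equals $-1$ at $\bar c$ and is smaller for $c>\bar c$, so $c^*\le\bar c$.

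The inequality $p^2+2p\le1$ gives $\bar c\le1$ and $1\le(\bar c+p)^2\le2$. A direct computation yields

$$H_{\bar c}^3(1,0)=-(1,q),\qquad q=\bar c\big((\bar c+p)^2-\bar c\big)\in[0,\bar c(2-\bar c)]\subseteq[0,1].$$

At $c=\bar c$ we thus have $P_{j+3}=-(1-q)P_j-qP_{j-1}$ for all $j\ge0$. By induction, $|P_j|\le1$ for all $j$, so $c^*\ge\bar c$. $\square$

### Proof of Lemma 2.4

We use a standard fact [10, Section 2]. For a continuous self-map of a compact metric space and a continuous real function $\phi$, there is an ergodic invariant probability measure whose integral of $\phi$ is at least the upper limit of the time averages of $\phi$ along every orbit.

Let $X$ be the set of data $(x_0,x_1,\eta_1,\eta_2,\dots)$ of trajectories with $\|(x_0,x_1)\|=1$. The conditions in Definition 2.1 are closed, so $X$ is compact in the product topology. Each step is an invertible linear map, because $\beta\eta_k>0$. Advancing one step and renormalizing is therefore a continuous self-map of $X$, and $\phi=\log\|(x_1,x_2)\|$ is continuous. The time averages of $\phi$ are $k^{-1}\log\|(x_k,x_{k+1})\|$.

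Take the measure above, and let $\log R$ be its integral of $\phi$. Then $R\ge\limsup_k\|\hat x_k\|^{1/k}$. By the theorems of Birkhoff and Poincaré, almost every point of $X$ is recurrent and satisfies $\|(x_{k-1},x_k)\|^{1/k}\to R$. For such a point, the normalized pair $(x_{k-1},x_k)/\|(x_{k-1},x_k)\|$ converges to $(x_0,x_1)$ along an infinite index set. Along this set, $\|z_k^i\|/\|(x_{k-1},x_k)\|\to\|z_1^i\|$ for every $i$, which proves the lemma. $\square$
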